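\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{con}{Condition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}_{\ast}}
\newcommand{\T}{{\rm T}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bep}{\bm{\epsilon}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title{\bf Prediction-Powered Model Averaging:\\ A Short Proof of Asymptotic Optimality}
\author{Claude}
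\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prediction-powered Unified Model Averaging (PUMA) combines linear regressions fitted with machine-generated labels, and chooses their weights by a Mallows-type criterion. The main theorem of Xu, Yan and Zhang (2026) states that its loss is asymptotically that of the best weight vector, whether the error variance is known or estimated. The usual proof of such a theorem approximates the loss by the risk uniformly over the simplex, which requires estimates for all pairs of candidates. We show that this step can be omitted. One tangent plane bounds the oracle loss from below, and the same linear estimate controls both this plane and the error of the criterion. The resulting proof is short and self-contained. It also gives a stronger theorem, since the factor $M$, the number of candidates, disappears from the risk condition.

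\medskip
\noindent{\bf Keywords}: Asymptotic optimality, convexity, Mallows criterion, model averaging, prediction-powered regression
\end{abstract}

\section{Introduction}

When outcomes are expensive and covariates are cheap, a pre-trained machine learning (ML) algorithm can supply the missing labels. Prediction-powered inference corrects such pseudo-labels with a small labeled sample \citep{ppi,ppipp}. To use it in a linear regression, one must choose a model, a power tuning parameter and an ML algorithm. \citet{xu2026} proposed PUMA, which averages over all three choices. Their main result, Theorem 1 of that paper, says that the loss of the selected average divided by the smallest loss of any average tends to one in probability.

A proof of this statement has two tasks:
\begin{itemize}
\item {\bf Excess loss:} The selected weights must lose little relative to the best weights. The error of the Mallows criterion is linear in the weights, so it suffices to examine the $M$ vertices of the simplex.
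\item {\bf Oracle loss:} The smallest loss must be large relative to that excess. The loss is quadratic in the weights, and the usual argument examines all $M^2$ pairs of vertices.
\end{itemize}
We reduce the second task to a linear problem of the same form as the first. The loss is convex, so it lies above its tangent plane at the weights that minimize the risk. The expectation of that plane is at least the minimal risk everywhere on the simplex, and its fluctuation is largest at a vertex. One estimate therefore completes both tasks.

\subsection{Related Work}

{\bf\noindent Asymptotic optimality:} The theory goes back to \citet{li1987} for model selection and \citet{hansen2007} for averaging with discrete weights. The closest earlier argument, and the simplest one we know for conditions of the present form, is that of \citet{wan2010}. It bounds four suprema over the simplex by the inequalities of \citet{whittle1960}. Two of them compare the criterion with the loss. The other two compare the loss with the risk and lead to double sums over candidates. \citet{xu2026} adopt the moment and risk conditions of that argument. Their own proof is in a supplement that we have not seen, so our comparison of methods is with \citet{wan2010}. For least squares candidates, \citet{zhang2021} obtains optimality when $M^2$ is negligible relative to the minimal risk, a restriction that is not assumed here.

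{\bf\noindent Oracle inequalities:} Reducing a linear error to the vertices is standard in convex aggregation \citep[e.g.,][]{juditsky2000}. \citet{bellec2018} and \citet{peng2026} bound the excess loss for affine estimators under Gaussian or sub-Gaussian errors. For least squares candidates with four error moments, \citet{peng2025} removes the factor $M$ from the condition of \citet{wan2010} when optimality is measured by expected loss. That paper records the conditions of \citet{wan2010} and \citet{zhang2021} as the mildest known for the ratio of realized losses, which is the quantity studied here.

{\bf\noindent Convexity and moment bounds:} Our tools are classical. Bounding a convex minimum by a tangent plane is familiar from \citet{frank1956}, and the first-order condition for risk-optimal weights appears, for example, in \citet{cui2026}. Lemma~\ref{lem} below is Whittle's inequality with an unspecified constant. We prove it through a crude form of a known martingale inequality \citep{pinelis1994,rio2009}. What we believe to be new is the use of the tangent plane in place of the uniform approximation of loss by risk.

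\subsection{Our Contributions}

\begin{itemize}
\item We prove both parts of Theorem 1 of \citet{xu2026}. One maximum of $2M$ random variables replaces the four suprema. There is no sum over pairs of candidates and no separate estimate for the pseudo-labels. No cited result is used in the proof.
\item The argument removes the factor $M$ from the risk condition and gives a finite-sample bound on the loss ratio. The out-of-sample theorem of \citet{xu2026} then follows under the weaker risk condition too.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:method} recalls the PUMA procedure. Section~\ref{sec:theory} gives the conditions and the theorems, and Section~\ref{sec:disc} concludes. Supplementary Material A and B contain the whole proof of the main theorem. Supplementary Material C derives its out-of-sample consequence.

\section{Methodology}\label{sec:method}

The model and the procedure in this section are those of \citet{xu2026}.

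\subsection{Framework and Objective}

The data consist of $n$ labeled and $N$ unlabeled observations, drawn independently from one population. The labeled responses are
\[
Y_i=\mu_i+\epsilon_i,\qquad \mu_i=g(\X_i^{\ast}),\qquad i=1,\ldots,n.
\]
Only $q$ coordinates of each true covariate vector $\X_i^{\ast}$ are observed. They form the rows of $\X\in\mathbb{R}^{n\times q}$ for the labeled sample and of $\wt\X\in\mathbb{R}^{N\times q}$ for the unlabeled sample. Let $\mathbb{X}^{\ast}$ collect the true covariates of both samples. Given $\mathbb{X}^{\ast}$, the errors are independent, with mean zero and constant variance $\sigma^2>0$. In vector form, $\Y=\bmu+\bep$, and the target is $\bmu$.

\subsection{Candidate Strategies and Estimation}

Strategy $m\in\{1,\ldots,M\}$ specifies $k_m$ covariates, a tuning parameter $\lambda_m\in[0,1]$ and a fixed pre-trained prediction function $f_m$. Let $\bm\Pi_m$ be the $q\times k_m$ matrix that selects these covariates, and put $\X^{(m)}=\X\bm\Pi_m$ and $\wt\X^{(m)}=\wt\X\bm\Pi_m$. With $f_m$ applied row by row, the candidate estimator is
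\begin{equation}\label{eq:theta}
\wh\bt_m=\bm\Pi_m\bm\Psi_m^{-1}\Big\{\X^{(m)\T}\Y+\lambda_m\frac nN\wt\X^{(m)\T}f_m(\wt\X)-\lambda_m\X^{(m)\T}f_m(\X)\Big\},
\end{equation}
where
\[
\bm\Psi_m=(1-\lambda_m)\X^{(m)\T}\X^{(m)}+\lambda_m\frac nN\wt\X^{(m)\T}\wt\X^{(m)}.
\]
For $\w$ in the simplex $\W=\{\w\in[0,1]^M:\sum_m w_m=1\}$, define
\[
\wh\bt(\w)=\sum_m w_m\wh\bt_m,\qquad \wh\bmu(\w)=\X\wh\bt(\w),\qquad \bP(\w)=\sum_m w_m\bP_m,
\]
with $\bP_m=\X^{(m)}\bm\Psi_m^{-1}\X^{(m)\T}$. By \eqref{eq:theta}, the prediction error of strategy $m$ has the form
\begin{equation}\label{eq:affine}
\e_m:=\X\wh\bt_m-\bmu=\bb_m+\bP_m\bep,
\end{equation}
where $\bb_m$ depends only on $\mathbb{X}^{\ast}$. All pseudo-label terms are contained in $\bb_m$.

\subsection{Weight Selection Criterion}

When $\sigma^2$ is known, the weight vector $\wt\w$ minimizes
\[
C(\w)=\|\Y-\wh\bmu(\w)\|^2+2\sigma^2\tr\bP(\w)
\]
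over $\W$. Otherwise, let $k=\max_m k_m$, let $\mathbf H$ be the orthogonal projector onto the column space of a largest candidate design $\X^{(M^{\ast})}$, and set
\[
\wh\sigma^2=\|(\mathbf I-\mathbf H)\Y\|^2/(n-k).
\]
The weight vector $\wh\w$ then minimizes the criterion $\wh C$ obtained by substituting $\wh\sigma^2$ for $\sigma^2$.

\section{Theoretical Guarantees}\label{sec:theory}

Write $\Es$ and $\mathbb{P}_{\ast}$ for expectation and probability given $\mathbb{X}^{\ast}$. The loss, the risk, the candidate risks and the minimal risk are
\[
L(\w)=\|\wh\bmu(\w)-\bmu\|^2,\qquad R(\w)=\Es L(\w),\qquad R_m=\Es\|\e_m\|^2,\qquad \xi=\inf_{\W}R .
\]
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm. Limits are taken as $n\to\infty$, and $M$, $N$ and $k$ may depend on $n$.

\subsection{Asymptotic Optimality}

\begin{con}\label{con1}
For a fixed integer $G\ge1$ and a constant $\eta$: (i) $\Es\epsilon_i^{4G}\le\eta$ almost surely for every $i$; (ii) $\tau_n:=\xi^{-2G}\sum_{m=1}^M R_m^G=o_p(1)$.
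\end{con}

\begin{con}\label{con2}
There are positive constants $c_0,c_1,\wt c_0,\wt c_1$ such that the following event $\mathcal{E}_n$ has probability tending to one: for every $m$, the eigenvalues of $\X^{(m)\T}\X^{(m)}/n$ lie in $[c_0,c_1]$ and those of $\wt\X^{(m)\T}\wt\X^{(m)}/N$ lie in $[\wt c_0,\wt c_1]$.
\end{con}

\begin{con}\label{con3}
(i) $\E\mu_i^4=O(1)$; (ii) $k^2=O(n)$.
\end{con}

These are Conditions 1--3 of \citet{xu2026} with two relaxations. Their Condition 1 (ii) requires $M\tau_n=o_p(1)$, and their Condition 2 allows no exceptional event. The following theorem therefore contains their Theorem 1.

\begin{thm}\label{thm1}
Under Conditions \ref{con1}--\ref{con2},
\begin{equation}\label{eq:known}
\frac{L(\wt\w)}{\inf_{\W}L}\xrightarrow{p}1 .
\end{equation}
Moreover, on $\mathcal{E}_n$ and for $0<t\le1$,
\begin{equation}\label{eq:finite}
\mathbb{P}_{\ast}\Big\{L(\wt\w)>(1+t)\inf_{\W}L\Big\}\le C_1t^{-2G}\tau_n,
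\end{equation}
where $C_1$ depends only on $G,\eta,\sigma,c_0,c_1,\wt c_0$. Under Conditions \ref{con1}--\ref{con3},
\begin{equation}\label{eq:unknown}
\frac{L(\wh\w)}{\inf_{\W}L}\xrightarrow{p}1 .
\end{equation}
\end{thm}

The proof exhibits one random variable $D=o_p(\xi)$ such that
\[
L(\wt\w)\le\inf_{\W}L+4D\qquad\text{and}\qquad\inf_{\W}L\ge\xi-3D .
\]
The factor $M$ in the original condition pays for the sums over pairs, and it is dropped along with them. For instance, if $\xi$ and all the $R_m$ are of order $n$, the original condition permits $M=o(n^{G/2})$, whereas Condition~\ref{con1} permits $M=o(n^G)$.

\begin{rem}
The proof of \eqref{eq:known} uses the construction of the candidates only through \eqref{eq:affine} and a bound on $\max_m\|\bP_m\|$. It therefore covers arbitrary affine estimators with bounded linear parts. For least squares candidates, $G=1$ and known variance, it shows that the condition $\sum_mR_m=o(\xi^2)$, under which \citet[Corollary 1]{peng2025} obtains optimality in expected loss, also gives optimality in realized loss.
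\end{rem}

\subsection{Out-of-Sample Optimality}

For completeness, we also recover Theorem 2 of \citet{xu2026}. For an independent new observation from the same population, let $L_{\rm new}(\w)=\{\X_{\rm new}^{\T}\wh\bt(\w)-\mu_{\rm new}\}^2$. Let $\X_i^{(m)\T}$ be the $i$th row of $\X^{(m)}$.

\begin{con}\label{con4}
$\max_m\E\|\X_i^{(m)}\|^4=O(k^2)$.
\end{con}

\begin{con}\label{con5}
For some nonrandom vectors $\bt_m^{\star}$, $\E\|\wh\bt_m-\bt_m^{\star}\|^2=O(Mk_m/n)$ uniformly in $m$.
\end{con}

\begin{con}\label{con6}
$M^2k^2+n^{1/2}Mk^2=o(\E\xi)$.
\end{con}

These are their Conditions 4--6, without the requirement $\xi/\E\xi=O_p(1)$, which follows from Markov's inequality. Because the next result concerns expectations, we keep the two upper eigenvalue bounds free of exceptional events, as they are in the original statement. This is a real restriction on random designs, and Theorem~\ref{thm1} does not need it.

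\begin{thm}\label{thm2}
Suppose that Conditions \ref{con1}--\ref{con6} hold and that the upper bounds in Condition \ref{con2} hold almost surely. Let $\overline\w$ be $\wt\w$ or $\wh\w$. If $\{L(\overline\w)-\xi\}/\E\xi$ is uniformly integrable, then
\[
\frac{\E L_{\rm new}(\overline\w)}{\inf_{\w\in\W}\E L_{\rm new}(\w)}\to1 .
\]
\end{thm}

\section{Discussion}\label{sec:disc}

Asymptotic optimality needs a lower bound on the smallest loss, and convexity supplies one from a single weight vector. This removes the uniform approximation of loss by risk, which is the longest part of the usual proof and the source of its extra factor $M$.

We do not claim that Condition~\ref{con1} (ii) is necessary. For nested least squares models with sub-Gaussian errors, \citet{peng2025b} obtain risk optimality under conditions adapted to that structure. The consistency and distribution results of \citet{xu2026} concern correctly specified or locally misspecified models, and we have not treated them.

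\appendix
\section*{Supplementary Material}

\section{A Moment Bound}

\begin{lem}[\citealp{whittle1960}]\label{lem}
Let $\epsilon_1,\ldots,\epsilon_n$ be independent, with $\E\epsilon_i=0$ and $\E\epsilon_i^{4G}\le\eta$. If $F=c+\mathbf v^{\T}\bep+\bep^{\T}\mathbf B\bep$ has nonrandom coefficients, then
\[
\E(F-\E F)^{2G}\le C_2\big(\|\mathbf v\|^2+\|\mathbf B\|_{\rm F}^2\big)^G,
\]
where $C_2$ depends only on $G$ and $\eta$.
\end{lem}

\begin{proof}
Write $\|Z\|_{2G}=(\E Z^{2G})^{1/(2G)}$. Suppose that $\E(V\mid U)=0$ and that $x=\|U\|_{2G}$ and $y=\|V\|_{2G}$ are finite. In the binomial expansion of $(U+V)^{2G}$, the term linear in $V$ has mean zero. H\"older's inequality for the other terms gives
\[
\E(U+V)^{2G}\le x^{2G}+4^G\max\{x^{2G-2}y^2,\,y^{2G}\}\le(x^2+4^Gy^2)^G .
\]
By induction, any martingale differences $d_i$ satisfy
\begin{equation}\label{eq:mart}
\Big\|\sum_id_i\Big\|_{2G}^2\le4^G\sum_i\|d_i\|_{2G}^2 .
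\end{equation}
We may take $\mathbf B$ symmetric, since symmetrizing does not increase $\|\mathbf B\|_{\rm F}$. Then $F-\E F$ is the sum of the martingale differences
\[
d_i=\epsilon_i\Big(v_i+2\sum_{j<i}B_{ij}\epsilon_j\Big)+B_{ii}(\epsilon_i^2-\E\epsilon_i^2).
\]
By independence and by \eqref{eq:mart} for the inner sum, $\|d_i\|_{2G}^2$ is at most $v_i^2+\sum_{j\le i}B_{ij}^2$ times a constant depending on $G$ and $\eta$. Now apply \eqref{eq:mart} to $\sum_id_i$.
\end{proof}

\section{Proof of Theorem \ref{thm1}}

Condition on $\mathbb{X}^{\ast}$ and work on $\mathcal{E}_n$. Put $\e(\w)=\sum_mw_m\e_m$ and $\bb(\w)=\sum_mw_m\bb_m$. By \eqref{eq:affine},
\begin{equation}\label{eq:risk}
L(\w)=\|\e(\w)\|^2,\qquad R(\w)=\|\bb(\w)\|^2+\sigma^2\|\bP(\w)\|_{\rm F}^2 .
\end{equation}
Let $\w^{\ast}$ minimize $R$ over $\W$, put $\e^{\ast}=\e(\w^{\ast})$, and define
\[
D=\max_{\bu\in\{\bep,\,\e^{\ast}\}}\ \max_{1\le m\le M}\big|\bu^{\T}\e_m-\Es(\bu^{\T}\e_m)\big| .
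\]
Taking convex combinations gives
\begin{equation}\label{eq:D}
\big|\bu^{\T}\e(\w)-\Es\{\bu^{\T}\e(\w)\}\big|\le D\qquad\text{for all }\w\in\W,\ \bu\in\{\bep,\e^{\ast}\}.
\end{equation}

\medskip
\noindent{\bf Step 1: The excess loss.}
We have $\Y-\wh\bmu(\w)=\bep-\e(\w)$ and $\Es\{\bep^{\T}\e(\w)\}=\sigma^2\tr\bP(\w)$. Hence \eqref{eq:D} with $\bu=\bep$ says that $|C(\w)-\|\bep\|^2-L(\w)|\le2D$ on $\W$. Since $\wt\w$ minimizes $C$,
\begin{equation}\label{eq:excess}
L(\wt\w)\le\inf_{\W}L+4D .
\end{equation}

\medskip
\noindent{\bf Step 2: The oracle loss.}
For $\w\in\W$, the function $s\mapsto\Es\|\e^{\ast}+s\{\e(\w)-\e^{\ast}\}\|^2$ attains its minimum over $[0,1]$ at $s=0$. Its derivative there is nonnegative, so $\Es\{\e^{\ast\T}\e(\w)\}\ge\Es\|\e^{\ast}\|^2=\xi$. Using $\|\e(\w)-\e^{\ast}\|^2\ge0$ and then \eqref{eq:D} with $\bu=\e^{\ast}$, we obtain
\begin{equation}\label{eq:tangent}
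L(\w)\ \ge\ 2\e^{\ast\T}\e(\w)-\|\e^{\ast}\|^2\ \ge\ 2(\xi-D)-(\xi+D)\ =\ \xi-3D .
\end{equation}

\medskip
\noindent{\bf Step 3: The size of $D$.}
The eigenvalues of $\bm\Psi_m$ are at least $n\min(c_0,\wt c_0)$. Thus $\|\bP_m\|\le K:=c_1/\min(c_0,\wt c_0)$, and $K\ge1$. By \eqref{eq:risk}, both choices of $\bu$ have the form $\mathbf a+\mathbf A\bep$ with $\|\mathbf a\|^2\le\xi\le R_m$ and $\|\mathbf A\|\le K$. As a polynomial in $\bep$, the product $\bu^{\T}\e_m$ therefore has linear and quadratic coefficients satisfying
\[
\|\bP_m^{\T}\mathbf a+\mathbf A^{\T}\bb_m\|\le2K\sqrt{R_m},\qquad\|\mathbf A^{\T}\bP_m\|_{\rm F}\le K\sqrt{R_m}/\sigma .
\]
Bounding the maximum by a sum and applying Lemma~\ref{lem} gives $\Es D^{2G}\le C_3\sum_mR_m^G$, with $C_3=2C_2K^{2G}(4+\sigma^{-2})^G$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\mathbb{P}_{\ast}(D>s\xi)\le\min\{1,\,C_3s^{-2G}\tau_n\},\qquad s>0 .
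\end{equation}
Bounded convergence and $\mathbb{P}(\mathcal{E}_n)\to1$ give $D=o_p(\xi)$, so \eqref{eq:excess} and \eqref{eq:tangent} prove \eqref{eq:known}. If $D\le t\xi/7$ with $t\le1$, then $4D\le t(\xi-3D)$, so \eqref{eq:tail} with $s=t/7$ also proves \eqref{eq:finite}.

\medskip
\noindent{\bf Step 4: Estimated variance.}
Each $\bP_m$ has rank at most $k$, so $|\wh C-C|\le2Kk|\wh\sigma^2-\sigma^2|$ on $\W$. Thus \eqref{eq:excess} holds for $\wh\w$ with $4Kk|\wh\sigma^2-\sigma^2|$ added on the right. It remains to show that this term is $o_p(\xi)$.

Let $\mathbf h=(\mathbf I-\mathbf H)\bmu$. Then
\[
(n-k)(\wh\sigma^2-\sigma^2)=\mathbf h^{\T}(\bmu+2\bep)+(\|\bep\|^2-n\sigma^2)-(\|\mathbf H\bep\|^2-k\sigma^2).
\]
The first term is $\|\mathbf h\|O_p(\sqrt n)$ by the Cauchy--Schwarz inequality and Condition~\ref{con3} (i). The second is $O_p(\sqrt n)$ by Chebyshev's inequality. The third is $O_p(k)$ because $\Es\|\mathbf H\bep\|^2=k\sigma^2$. Since $k=O(\sqrt n)$,
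\[
k|\wh\sigma^2-\sigma^2|=(1+\|\mathbf h\|)\,O_p(1).
\]
A strategy $m$ with design $\X^{(M^{\ast})}$ has its fitted vector in the range of $\mathbf H$, whatever $\lambda_m$ and $f_m$ are. Hence $\|\mathbf h\|^2\le R_m$. Finally, $1/\xi\le R_m/\xi^2\le\tau_n^{1/G}=o_p(1)$, so $1+\|\mathbf h\|=o_p(\xi)$. This proves \eqref{eq:unknown}. \qed

\section{Proof of Theorem \ref{thm2}}

Setting the coordinates of $\bt_m^{\star}$ outside model $m$ to zero preserves Condition~\ref{con5}, so we assume that they vanish. Put $\bm\Delta_m=\wh\bt_m-\bt_m^{\star}$ and $\mathbf Q_m=\E(\X^{(m)\T}\X^{(m)}/n)$. For large $n$, the eigenvalues of $\mathbf Q_m$ lie in $[c_0/2,c_1]$. Also, $\E\bm\Psi_m=n\mathbf Q_m$ and $\|\bm\Psi_m\|\le n\max(c_1,\wt c_1)$. All bounds below are uniform in $m$.

\medskip
\noindent{\bf Step 1: The vectors $\bt_m^{\star}$ are bounded.}
Both $\bm\Psi_m\bm\Pi_m^{\T}\wh\bt_m$ and $\X^{(m)\T}\Y$ are integrable. By \eqref{eq:theta}, their difference is a sum of $n+N$ independent pseudo-label terms, so each of these terms is integrable by Fubini's theorem. Their means cancel because the two samples have the same covariate distribution. Therefore
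\[
n\mathbf Q_m\bm\Pi_m^{\T}\bt_m^{\star}=\E(\X^{(m)\T}\Y)-\E(\bm\Psi_m\bm\Pi_m^{\T}\bm\Delta_m).
\]
Since $\E\|\X^{(m)\T}\Y\|\le\sqrt{c_1n}\,\E\|\Y\|=O(n)$, we get $\|\bt_m^{\star}\|=O(1+\sqrt{Mk/n})$. It follows that $\E\xi\le\E\|\X\wh\bt_1-\bmu\|^2=O(n+Mk)$. Condition~\ref{con6} then forces $Mk=O(\sqrt n)$, and so $\|\bt_m^{\star}\|=O(1)$.

\medskip
\noindent{\bf Step 2: Both losses have the same approximation.}
Let $\bt^{\star}(\w)=\sum_mw_m\bt_m^{\star}$ and $L^{\star}(\w)=\|\X\bt^{\star}(\w)-\bmu\|^2$, and let $\rho$ be the nonrandom function $\w\mapsto\E L^{\star}(\w)$. On $\W$, the difference $L^{\star}-\rho$ is a quadratic form with $M^2$ coefficients. Each is a centered sum of $n$ i.i.d.\ terms and has variance $O(nk^2)$, by Step 1 and Conditions \ref{con3} (i) and \ref{con4}. Hence
\[
\E\sup_{\W}|L^{\star}-\rho|=O(n^{1/2}Mk)=o(\E\xi).
\]
Now let $\w\in\W$ be any function of the training data. Both $\E\|\X\sum_mw_m\bm\Delta_m\|^2$ and $n\E(\X_{\rm new}^{\T}\sum_mw_m\bm\Delta_m)^2$ are at most
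\[
c_1n\sum_m\E\|\bm\Delta_m\|^2=O(M^2k)=o(\E\xi).
\]
Minkowski's inequality gives, uniformly over such $\w$,
\begin{equation}\label{eq:transfer}
\sqrt{\E L(\w)}=\sqrt{\E\rho(\w)}+o(\sqrt{\E\xi}),\qquad
\sqrt{n\E L_{\rm new}(\w)}=\sqrt{\E\rho(\w)}+o(\sqrt{\E\xi}).
\end{equation}

\medskip
\noindent{\bf Step 3: Conclusion.}
Write $a_n\sim b_n$ for $a_n/b_n\to1$. By \eqref{eq:D} and \eqref{eq:tangent}, $\xi-3D\le\inf_{\W}L\le L(\w^{\ast})\le\xi+D$. Theorem~\ref{thm1} thus gives $L(\overline\w)-\xi=o_p(\xi)=o_p(\E\xi)$, and uniform integrability gives $\E L(\overline\w)\sim\E\xi$. Taking $\w=\overline\w$ in \eqref{eq:transfer}, we obtain
\[
n\E L_{\rm new}(\overline\w)\sim\E\xi,\qquad\inf_{\W}\rho\le\E\rho(\overline\w)\sim\E\xi .
\]
For nonrandom $\w$ we have $\E L(\w)=\E R(\w)\ge\E\xi$, so \eqref{eq:transfer} also gives $\inf_{\W}\rho\ge\{1-o(1)\}\E\xi$. Hence $\inf_{\W}\rho\sim\E\xi$. The second relation in \eqref{eq:transfer} now yields $n\inf_{\w\in\W}\E L_{\rm new}(\w)\sim\E\xi$, which completes the proof. \qed

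\begin{thebibliography}{99}

\bibitem[Angelopoulos et al.(2023a)]{ppi}
Angelopoulos, A.N., Bates, S., Fannjiang, C., Jordan, M.I., Zrnic, T., 2023a. Prediction-powered inference. Science 382, 669--674.

\bibitem[Angelopoulos et al.(2023b)]{ppipp}
Angelopoulos, A.N., Duchi, J.C., Zrnic, T., 2023b. PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

\bibitem[Bellec(2018)]{bellec2018}
Bellec, P.C., 2018. Optimal bounds for aggregation of affine estimators. Annals of Statistics 46, 30--59.

\bibitem[Cui and Yang(2026)]{cui2026}
Cui, B., Yang, Y., 2026. Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

\bibitem[Frank and Wolfe(1956)]{frank1956}
Frank, M., Wolfe, P., 1956. An algorithm for quadratic programming. Naval Research Logistics Quarterly 3, 95--110.

\bibitem[Hansen(2007)]{hansen2007}
Hansen, B.E., 2007. Least squares model averaging. Econometrica 75, 1175--1189.

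\bibitem[Juditsky and Nemirovski(2000)]{juditsky2000}
Juditsky, A., Nemirovski, A., 2000. Functional aggregation for nonparametric regression. Annals of Statistics 28, 681--712.

\bibitem[Li(1987)]{li1987}
Li, K.-C., 1987. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. Annals of Statistics 15, 958--975.

\bibitem[Peng(2025)]{peng2025}
Peng, J., 2025. Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637, version of September 2026.

\bibitem[Peng(2026)]{peng2026}
Peng, J., 2026. Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

\bibitem[Peng et al.(2023)]{peng2025b}
Peng, J., Li, Y., Yang, Y., 2023. On optimality of Mallows model averaging. arXiv:2309.13239.

\bibitem[Pinelis(1994)]{pinelis1994}
Pinelis, I., 1994. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability 22, 1679--1706.

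\bibitem[Rio(2009)]{rio2009}
Rio, E., 2009. Moment inequalities for sums of dependent random variables under projective conditions. Journal of Theoretical Probability 22, 146--163.

\bibitem[Wan et al.(2010)]{wan2010}
Wan, A.T.K., Zhang, X., Zou, G., 2010. Least squares model averaging by Mallows criterion. Journal of Econometrics 156, 277--283.

\bibitem[Whittle(1960)]{whittle1960}
Whittle, P., 1960. Bounds for the moments of linear and quadratic forms in independent variables. Theory of Probability and Its Applications 5, 302--305.

\bibitem[Xu et al.(2026)]{xu2026}
Xu, F., Yan, X., Zhang, X., 2026. Prediction-powered linear regression: A balance between interpretation and prediction. arXiv:2605.08773.

\bibitem[Zhang(2021)]{zhang2021}
Zhang, X., 2021. A new study on asymptotic optimality of least squares model averaging. Econometric Theory 37, 388--407.

\end{thebibliography}

\end{document}
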